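\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Global convergence of SGD with Polyak's learning rate]{Global convergence of SGD with Polyak's learning rate for subanalytic functions and nondegenerate noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Polyak's learning rate for stochastic gradient descent (SGD) is a constant $\theta$ times the excess loss $f(x_k)-f^*$, divided by the second moment of the stochastic gradient. Oberman and Prazeres analyzed it, with $\theta=2$, for strongly convex functions. We show that it finds global minima without any convexity. Let $f$ be Lipschitz and subanalytic, for example real analytic or the training loss of a ReLU network, on a compact convex set whose interior contains the minimizers. Suppose the stochastic gradient is unbiased, has bounded second moment, and is nondegenerate, which an arbitrarily small Gaussian perturbation ensures. Then the projected iterates converge almost surely to a global minimizer, from every initial point. The expected excess loss, averaged over the first $k$ iterates, is $o(1/\sqrt k)$, with non-explicit constants which depend on the problem. This holds for $\theta<2$, and for $\theta<4$ when the gradient is Lipschitz, and neither bound can be raised. The main step is the construction, for every such $f$, of a potential which does the work of the squared distance in the convex theory.
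\end{abstract}

\maketitle

\section{Introduction}

Stochastic Gradient Descent (SGD) \cite{RM51} is best understood for convex functions, and is most often applied to functions which are not convex. Consider the problem
\[
f^*=\min_{x\in\X} f(x),
\]
where $\X\subset\R^d$ is compact and convex, and the iteration
\begin{equation}\label{SGD}\tag{SGD}
x_{k+1}=\Pi\bigl(x_k-h_k\nabla_{mb}f(x_k)\bigr).
\end{equation}
Here $\nabla_{mb}f$ is a stochastic gradient and $\Pi$ is the projection onto $\X$. Oberman and Prazeres \cite{OP19} adapted Polyak's step size \cite{Pol87} to SGD by taking
\begin{equation}\label{SPLR}\tag{SPLR}
h_k=h(x_k),\qquad h(x)=\theta\,\frac{f(x)-f^*}{\E|\nabla_{mb}f(x)|^2},
\end{equation}
with $\theta=2$. They obtained the rate $\bO(1/k)$ for smooth strongly convex functions. They also pointed out that the rule contains no convexity constant, so that it still makes sense for non-convex problems. They used it to train a neural network, but gave no theorem for that case.

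Non-convexity creates two difficulties. The first is global: there may be spurious local minima. A schedule must decay logarithmically slowly to escape from them, as in simulated annealing \cite{Haj88,GM91}; see \cite{WZ26} for annealing with degenerate minima. Noise which depends on the loss can do better. Engquist, Ren and Yang \cite{ERY22} designed such a method and proved an algebraic rate, for a unique global minimizer near which $f$ is strongly convex. Wojtowytsch \cite{Woj21} proved almost sure global convergence when the noise vanishes with the loss and a Polyak--{\L}ojasiewicz inequality holds near the minimum.

The second difficulty is local. The set of minimizers may be singular, and may be approached along narrow curved valleys. For analytic, and more generally tame, functions, scheduled SGD is known to approach critical points \cite{Tad09,DK21,DDKL20}. Under a {\L}ojasiewicz inequality $|\nabla f|\ge c(f-f^*)^\alpha$, the rate proved for SGD is $k^{-1/(4\alpha-1)}$ \cite{FEHK22}. As $\alpha\to1$ this degrades to $k^{-1/3}$, while the convex rate is $k^{-1/2}$. Polyak steps built from mini-batch losses have been analyzed for non-convex functions under a Polyak--{\L}ojasiewicz inequality, or with the aim of finding a small gradient \cite{LVLL21}.

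In this paper we prove that \eqref{SPLR} overcomes both difficulties, with no tuning of $\theta$. Let $f$ be Lipschitz and subanalytic, with its minimizers in the interior of $\X$. Let the stochastic gradient be unbiased, with bounded second moment, and nondegenerate in the sense of \eqref{N} below. Its covariance may be anisotropic and may depend on $x$. Suppose that $\theta<2$, or that $\theta<4$ and $\nabla f$ is Lipschitz. Theorem~\ref{thm:main} states that, from every initial point, $x_k$ converges almost surely to a global minimizer, and that
\begin{equation}\label{eq:rate}
\E\Bigl[\frac1k\sum_{j<k}\bigl(f(x_j)-f^*\bigr)\Bigr]\le\frac{C}{\sqrt{k\log k}},\qquad k\ge2 .
\end{equation}
No growth condition is assumed, and the set of minimizers can have any subanalytic singularities. If the noise is degenerate, convergence still holds with high probability from any point of sufficiently small loss.

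The ranges of $\theta$ are the same for all functions and all dimensions, and they cannot be extended past $2$ and $4$ even for $|x|$ and $|x|^2$. The reason is a geometric fact, Theorem~\ref{thm:potential}, which is the main new ingredient. The convex theory rests on two properties of $W=\frac12|x-x^*|^2$, namely $\nabla^2W\preceq I$ and $\nabla W\cdot\nabla f\ge f-f^*$. We show that near its minimum value every Lipschitz subanalytic $f$ has a bounded potential $W$ with essentially these properties, after both right hand sides are multiplied by $\log(1/(f-f^*))$. This factor tends to infinity, so it absorbs all of the constants which come from the singularities of $f$.

The construction proceeds stratum by stratum, in the manner of the Lipschitz vector fields of Mostowski \cite{Mos85} and Parusi\'nski \cite{Par94}. Lifting vector fields with the preparation theorem is also an idea from that theory. Our vector field has a logarithmic factor, and must in addition be a supergradient. We arrange this with lower envelopes, a familiar device in extension problems \cite{ALM18}. The passage from local to global convergence follows the pattern of \cite{Woj21}.

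The result has limitations. As in \cite{OP19}, the rule uses the exact values of $f(x_k)-f^*$ and of the second moment. The rate \eqref{eq:rate} applies to the average loss, and so to the best iterate. For the last iterate we prove a rate only under quadratic growth. The constant $C$ depends on $f$, $\X$, $\theta$ and the noise. It is not explicit, and since the class includes hard global optimization problems, it should be expected to be very large in general.

\subsubsection*{Contents}
We first fix the assumptions. Section~\ref{sec:qg} treats $C^2$ functions with quadratic growth, for which the last iterate converges globally at the rate $\bO(1/k)$. Section~\ref{sec:potential} constructs the potential. In Section~\ref{sec:sgd} we prove the main theorem, show that it is sharp in $\theta$ and in the summability exponent, and compare with scheduled SGD.

\subsection{Notation and Assumptions}
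Write
\[
F=f-f^*,\qquad Z=\{x\in\X: F(x)=0\},
\]
and let $\partial f$ be the Clarke subdifferential, which is $\{\nabla f\}$ when $f$ is $C^1$. We abbreviate $\nabla_{mb}f(x)$ to $g$. The following are assumed throughout.
\begin{itemize}
\item[(A1)] $\X$ is compact and convex, $f$ is $L$-Lipschitz on an open neighborhood of $\X$, and $Z$ lies in the interior of $\X$.
\item[(A2)] Given the past, the law of $g$ depends only (and measurably) on the current point $x$. Moreover $\E g\in\partial f(x)$ and $G(x)^2:=\E|g|^2\le\bar G^2$.
\end{itemize}
We take $\theta>0$, and set $h(x)=0$ if $G(x)=0$. The iterates form a Markov chain which does not move once it is in $Z$. We write $x^+=\Pi(x-h(x)g)$ for one step, and $PU(x)=\E\,U(x^+)$. The rule \eqref{SPLR} gives
\begin{equation}\label{eq:polyak}
\E|hg|^2=\theta hF .
\end{equation}
The letters $c,C$ denote positive constants which may change from line to line. They never depend on $k$ or on the variable points.

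\begin{definition}
The noise is \emph{nondegenerate} if there is $\rho>0$ such that
\begin{equation}\label{N}\tag{N}
\Prob\bigl(|g|\ge\rho\ \text{ and }\ G(x)^2\,u\cdot g\ge\theta L|g|^2\bigr)\ge\rho,\qquad x\in\X,\ |u|=1 .
\end{equation}
\end{definition}

\begin{remark}\label{rem:N}
The second condition in \eqref{N} says that $g$ lies in the ball of radius $s=G(x)^2/(2\theta L)$ centered at $su$. Hence \eqref{N} holds if $g$ has a density which is bounded below on a fixed ball around the origin, uniformly in $x$, since then $G$ is bounded below as well. This is the case for any stochastic gradient satisfying (A2) once an independent Gaussian $N(0,\sigma^2I)$, $\sigma>0$, is added. Discrete noise qualifies if it is large enough. An example is $\pm\sigma$ times a coordinate vector, chosen uniformly, with $\sigma\ge(1+2\theta)L\sqrt d$.
\end{remark}

We call a set or function \emph{definable} if it is globally subanalytic \cite{DM96}. This class contains the semialgebraic functions and the restrictions of analytic functions to compact boxes. It is closed under sums, products, maxima and composition. Sections~\ref{sec:potential} and~\ref{sec:sgd} use the assumption
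\begin{equation}\label{S}\tag{S}
f\text{ is definable on an open neighborhood of }\X .
\end{equation}
It holds for every function which is real analytic near $\X$. It also holds for the squared or cross-entropy loss, on a finite data set, of a network with ReLU or analytic activations.

Finally, let $\nu=2$ if $f$ has a Lipschitz gradient near $\X$, and $\nu=1$ otherwise. Then
\begin{equation}\label{eq:nu}
|\bar g|\le CF(x)^{1-1/\nu}\ \text{ for }x\in\X\setminus Z,\ \bar g\in\partial f(x),\qquad F^{1/\nu}\text{ is Lipschitz on }\X .
\end{equation}
For $\nu=1$ this is (A1). For $\nu=2$, the bound $|\nabla f|^2\le CF$ follows near $Z$ by taking a gradient step, and away from $Z$ by compactness. It implies that $\sqrt F$ is Lipschitz.

\section{Polyak's Learning Rate with Quadratic Growth}\label{sec:qg}

This section shows how the rule escapes from spurious minima, in a case where the squared distance can serve as the potential. Of its results, only Lemma~\ref{lem:reach} is needed for the main theorem. The point is that the learning rate stays bounded below for as long as the excess loss does.

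\begin{lemma}\label{lem:reach}
Assume \eqref{N}. For every $\eps>0$ there is an integer $m\ge1$ such that, from every initial point, $\tau=\min\{k:F(x_k)\le\eps\}$ satisfies $\Prob(\tau\le m)\ge\rho^m$.
\end{lemma}

\begin{proof}
Fix $z\in Z$. Let $F(x)>\eps$ and $u=(x-z)/|x-z|$. Since $L|x-z|\ge F(x)$, on the event in \eqref{N} we have $g\cdot(x-z)\ge h|g|^2$. On that event,
\[
|x^+-z|^2\le|x-hg-z|^2\le|x-z|^2-h^2|g|^2\le|x-z|^2-(\theta\eps\rho/\bar G^2)^2 .
\]
Choose $m$ so that $m(\theta\eps\rho/\bar G^2)^2$ exceeds the squared diameter of $\X$. With probability at least $\rho^m$, the event occurs at every step before time $\min(\tau,m)$, and this forces $\tau\le m$.
\end{proof}

\begin{theorem}\label{thm:qg}
Write $q(x)=\dist(x,Z)^2$. Suppose $f$ is $C^2$ near $\X$ and $F\ge\mu q$ on $\X$ for some $\mu>0$. Assume \eqref{N} and $\theta<4$. Let $x_k$ be given by \eqref{SGD} and \eqref{SPLR}, with $x_0\in\X\setminus Z$. Then
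\[
\mu\,\E q(x_k)\le\E F(x_k)\le\frac{C}{k+q(x_0)^{-1}},\qquad k\ge0 .
\]
\end{theorem}

\begin{proof}
Let $z$ be a point of $Z$ nearest to $x$. By Taylor's formula and the growth condition, $\nabla f(x)\cdot(x-z)=(2+o(1))F(x)$ uniformly as $q(x)\to0$. So there is $q_1>0$ such that, when $q(x)<q_1$,
\begin{align*}
Pq(x)&\le q(x)-2h\nabla f(x)\cdot(x-z)+\theta hF&&\text{by \eqref{eq:polyak}}\\
&\le q(x)-\tfrac12(4-\theta)hF\\
&\le q(x)-c\,q(x)^2&&\text{since }hF\ge\theta\mu^2q^2/\bar G^2 .
\end{align*}
Let $U=\min(q,q_1)$. Then $PU\le U$ everywhere, and $PU\le U-cU^2$ where $q<q_1$. Choose $\eps=\mu q_1/2$, and take $m$ and $\tau$ from Lemma~\ref{lem:reach}. By optional stopping,
\[
P^mU(x_0)\le\E\,U(x_{\min(\tau,m)})\le(1-\rho^m/2)\,q_1 .
\]
Using this where $q\ge q_1$, and $P^mU\le PU$ elsewhere, we get $P^mU\le U-cU^2$ on all of $\X$. By Jensen's inequality, $u_j=\E\,U(x_{jm})$ satisfies $u_{j+1}\le u_j-cu_j^2$, so $u_j\le1/(cj+u_0^{-1})$. The theorem follows, because $\E\,U(x_k)$ is nonincreasing, $u_0=\min(q(x_0),q_1)$, and $F\le Cq\le CU$.
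\end{proof}

This argument fails for degenerate minima, even isolated ones. The polynomial $f(s,t)=(t-s^2)^2+s^{10}$ has its only minimizer at the origin. At $x=(s,s^2+s^5)$ we have
\[
\nabla f(x)\cdot x=12s^{10}-2s^7<0\qquad\text{for small }s>0 .
\]
At these points a gradient step of any length increases the distance to the minimizer.

\section{A Potential for Subanalytic Functions}\label{sec:potential}

The next theorem provides the replacement for the squared distance. It involves no randomness.

\begin{theorem}\label{thm:potential}
Assume \eqref{S}. Let $\alpha>1/\nu$ and $z\in Z$. There are a Lipschitz function $W:\X\to\R$ and constants $C,\eps_0>0$ with the following properties. First, $W(z)=0$ and $W(y)\ge|y-z|^2$ for $y$ near $z$. Second, let $x\in\X$ satisfy $0<F(x)\le\eps_0$, and put $\Lambda=\log(1/F(x))$. Then there is a vector $Y$, with $|Y|\le C$, such that
\begin{align}
W(y)&\le W(x)+Y\cdot(y-x)+\tfrac12(\alpha\Lambda+C)|y-x|^2,&&y\in\X,\label{eq:W1}\\
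Y\cdot\bar g&\ge(\Lambda-C)F(x),&&\bar g\in\partial f(x).\label{eq:W2}
\end{align}
\end{theorem}

The proof takes four steps. Lemma~\ref{lem:transport} carries a suitable vector from one point to another. Lemma~\ref{lem:sheet} shows how much it can be perturbed. Proposition~\ref{prop:jet} uses both to build a potential by induction on dimension. At the end of the section we smooth this potential.

We use the basic facts about definable sets freely \cite{DM96}. In particular, finitely many definable sets and functions admit a finite partition into $C^2$ cells, compatible with the sets, on which the functions are $C^2$. Also, $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$. The main tool is the preparation theorem.

\begin{theorem}[Parusi\'nski \cite{Par94}, Lion and Rolin \cite{LR97}; see also \cite{Mil06}]\label{thm:prep}
Let finitely many definable subsets of $\R^n\times\R$, and finitely many definable functions of $(p,y)\in\R^n\times\R$, be given. There is a finite partition of $\R^n\times\R$ into cells, compatible with the sets, as follows. Each cell lies over a cell of $\R^n$, its base. It is either a graph $\{y=\zeta(p)\}$ or a band $\{\zeta_-(p)<y<\zeta_+(p)\}$, where $\zeta_\pm$ are continuous or infinite. For each band there is a definable function $\zeta$ on the base, its center, such that on the band $y\ne\zeta(p)$ and each given function has the form
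\begin{equation}\label{eq:prep}
m_0\,U(m_1,\dots,m_N),\qquad m_i=b_i(p)\,|y-\zeta(p)|^{r_i}.
\end{equation}
Here the $b_i$ are definable, the $r_i$ are rational, the map $(m_1,\dots,m_N)$ is bounded on the band, and $U$ is analytic and nonzero on a neighborhood of the closure of its image.
\end{theorem}

\subsection{Euler vectors}
Let $\ell(s)=s\log(1/|s|)$, with $\ell(0)=0$. This function obeys the rules of a derivative:
\begin{equation}\label{eq:leibniz}
\ell(st)=s\,\ell(t)+t\,\ell(s),\qquad \ell(s^r)=rs^{r-1}\ell(s)\quad(s>0).
\end{equation}
Consequently the derivative of any monomial $m$ along the vector $(\ell(x_1),\dots,\ell(x_d))$ is $\ell(m)$. This is a version of Euler's identity in which the degree does not appear. We look for vectors which act in nearly the same way on given definable functions.

\begin{definition}
A \emph{test} $\T$ on $\R^n$ consists of a finite partition of $\R^n$ into definable $C^1$ submanifolds, called strata, and finitely many definable functions on $\R^n$ which are $C^1$ on each stratum. A vector $v$ is \emph{$M$-Euler} for $\T$ at $p$ if it is tangent to the stratum through $p$ and
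\[
|da(v)-\ell(a(p))|\le M|a(p)|\qquad\text{for every function $a$ of }\T,
\]
where $da$ is the differential along the stratum.
\end{definition}

A test \emph{refines} $\T$ if it has a finer partition and contains the functions of $\T$. A vector which is $M$-Euler for a refinement is $M$-Euler for $\T$. By cell decomposition, any test can be refined so that it contains given definable functions (extended by zero), and so that given definable sets are unions of strata. The $M$-Euler vectors at a fixed point form a closed set.

\begin{lemma}\label{lem:lift}
For every test $\T$ on $\R^n\times\R^j$ there is a test $\T'$ on $\R^n$, and for every $M$ a number $M'$, with the following property. If $v$ is $M$-Euler for $\T'$ at $p$, and $y\in\R^j$ is arbitrary, then there is $w\in\R^j$ such that $(v,w)$ is $M'$-Euler for $\T$ at $(p,y)$.
\end{lemma}

\begin{proof}
By induction it is enough to treat $j=1$. Apply Theorem~\ref{thm:prep} to the strata and functions of $\T$. Let $\T'$ be a test for which each base is a union of strata, and which contains all the functions $\zeta$ and $b_i$. Let it also contain $a(\cdot,\zeta(\cdot))$, for each function $a$ of $\T$ and each graph cell. Let $S'$ be the stratum of $\T'$ through $p$.

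If $(p,y)$ lies in a graph cell, take $w=d\zeta(v)$. Then $(v,w)$ is tangent to the graph of $\zeta$ over $S'$, which lies in one stratum of $\T$. The required inequality for $a$ is the assumed one for $a(\cdot,\zeta(\cdot))$.

If $(p,y)$ lies in a band with center $\zeta$, take
\[
w=d\zeta(v)+\ell(y-\zeta(p)).
\]
The part of the band over $S'$ is open in $S'\times\R$ and lies in one stratum of $\T$, so $(v,w)$ is tangent to that stratum. Write $D$ for the derivative along $(v,w)$. Then $D(y-\zeta)=\ell(y-\zeta)$, and \eqref{eq:leibniz} gives
\[
|Dm_i-\ell(m_i)|=|db_i(v)-\ell(b_i)|\,|y-\zeta|^{r_i}\le M|m_i|,\qquad 0\le i\le N .
\]
For $i\ge1$ the function $m_i$ is bounded, hence so is $Dm_i$. Therefore $u=U(m_1,\dots,m_N)$ has bounded $Du$. Since $|u|$ is bounded above and below, $|Du-\ell(u)|\le C|u|$. By \eqref{eq:leibniz} again, $a=m_0u$ satisfies $|Da-\ell(a)|\le(M+C)|a|$.
\end{proof}

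\begin{lemma}\label{lem:transport}
Every test $\T$ on $\R^d$ has a refinement $\T^+$ with the following property. For every $M$ there is $M'$ such that, if $v$ is $M$-Euler for $\T^+$ at $p$ and $x\in\R^d$, then there is a vector $w$ which is $M'$-Euler for $\T$ at $x$ and satisfies
\begin{equation}\label{eq:transport}
\Bigl|w-v-(x-p)\log\frac1{|x-p|}\Bigr|\le M'|x-p| .
\end{equation}
For $x=p$ this means $w=v$.
\end{lemma}

\begin{proof}
Consider the test on pairs $(p,x)$ whose strata are $\R^d\times S$, for the strata $S$ of $\T$. Its functions are $a(x)$, for the functions $a$ of $\T$, and the coordinates $u_i$ of $u=x-p$. Let $\T^+$ refine both $\T$ and the test given by Lemma~\ref{lem:lift}. That lemma provides a vector $w$ which is $C$-Euler for $\T$ at $x$, with $|w_i-v_i-\ell(u_i)|\le C|u_i|$. It remains to note that
\[
|\ell(u_i)-u_i\log(1/|u|)|=|u_i|\log(|u|/|u_i|)\le|u| .\qedhere
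\]
\end{proof}

\subsection{Sheets}
A \emph{sheet} of dimension $j\ge1$ is a nonempty bounded set which, after a permutation of coordinates, is the graph of a definable $C^2$ map $\psi:O\to\R^{d-j}$ with bounded derivative, where $O\subset\R^j$ is open. For $j=d$ it is a bounded open definable set.

Every bounded definable set of dimension $j$ is a union of finitely many sheets of dimension $j$ and a definable set of smaller dimension. Indeed, split each of its $j$-dimensional cells according to which Pl\"ucker coordinate of the tangent space is largest in absolute value, and keep the relative interiors of the pieces. On each of these, the corresponding coordinate projection is a local diffeomorphism, so its fibers are finite. Take a cell decomposition with those coordinates listed first. The $j$-dimensional cells of the piece are then graphs, with partial derivatives bounded by $1$.

The next estimate is of a standard type; compare \cite{Par94,KP97}.

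\begin{lemma}\label{lem:sheet}
Let $S$ be a sheet of dimension $j$ and $\T$ a test. There are a nonempty compact definable set $B$, with $\dim B<j$, and a constant $C$ such that for every $x\in S\setminus B$:
\begin{itemize}
\item[(a)] a neighborhood of $x$ in $S$ lies in one stratum of $\T$, and
\[
|da(v)|\le C|a(x)|\,|v|/\dist(x,B)
\]
for $v\in T_xS$ and every function $a$ of $\T$;
\item[(b)] $\dist(y-x,T_xS)\le C|y-x|^2/\dist(x,B)$ for all $y\in S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\pi$ be the projection onto the coordinates $t\in\R^j$ of the graph. Let $b$ range over the functions $a(t,\psi(t))$ and the entries of $D\psi(t)$, extended by zero. For each $i\le j$, apply Theorem~\ref{thm:prep} to these functions, with $t_i$ as the last variable. Take the partition compatible with the sets $\pi(S\cap S')$, where $S'$ ranges over the strata of $\T$. Form the union of $\partial O$, the cells of these $j$ partitions which are not open, and the graphs of all the centers. Let $B_0$ be the closure of this union, intersected with $\overline O$. Then $\dim B_0<j$.

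Let $t\in O\setminus B_0$ and $\delta_0=\dist(t,B_0)$. In the $i$th partition $t$ lies in an open band. Its center satisfies $|t_i-\zeta|\ge\delta_0$, because the segment from $t$ to the graph of $\zeta$ in the $i$th direction either ends in $B_0$ or crosses $\partial O$. The operator $(t_i-\zeta)\partial_i$ multiplies each monomial in \eqref{eq:prep} by its exponent. Hence $|(t_i-\zeta)\partial_ib|\le C|b|$, and so
\begin{equation}\label{eq:logder}
|\nabla b(t)|\le C|b(t)|/\delta_0 .
\end{equation}

Set $B=\overline S\cap\pi^{-1}(B_0)$, which is compact and has dimension less than $j$. Let $x=(t,\psi(t))\in S\setminus B$, so that $t\in O\setminus B_0$. The open ball of radius $\delta_0$ about $t$ lies in $O$, and $\psi$ is $C$-Lipschitz on it. Following the graph toward a nearest point of $B_0$, we find that $B\neq\emptyset$ and $\dist(x,B)\le C\delta_0$. Now (a) follows from \eqref{eq:logder} and the fact that $t$ lies in an open cell. Part (b) is immediate if $|y-x|\ge\delta_0/2$. Otherwise it follows from Taylor's formula, since \eqref{eq:logder} gives $|D^2\psi|\le C/\delta_0$ on the ball of radius $\delta_0/2$ about $t$.
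\end{proof}

\subsection{Construction of the potential}
For a vector $u$ of any dimension, let
\[
\Omega_M(u)=\tfrac12|u|^2\bigl(\log(1/|u|)+M\bigr),\qquad\Omega_M(0)=0 .
\]
This function is $C^1$, and for $u\ne0$,
\begin{equation}\label{eq:omega}
\begin{aligned}
\nabla\Omega_M(u)&=\bigl(\log(1/|u|)+M-\tfrac12\bigr)u,\\
\nabla^2\Omega_M(u)&=\bigl(\log(1/|u|)+M-\tfrac12\bigr)I-uu^{T}/|u|^2 .
\end{aligned}
\end{equation}
We will also need the inequality
\begin{equation}\label{eq:bregman}
\Omega_M(u+v)\le\Omega_M(u)+\nabla\Omega_M(u)\cdot v+\Omega_{M+4}(v).
\end{equation}
To see it, let $t_0$ minimize $|u+tv|$ over $[0,1]$, so that $|u+tv|\ge|t-t_0||v|$ on $[0,1]$. The Taylor remainder is then at most
\[
|v|^2\int_0^1(1-t)\Bigl(\log\frac1{|v|}+M+\log\frac1{|t-t_0|}\Bigr)dt,
\]
and $\int_0^1\log(1/|t-t_0|)\,dt\le2$.

\begin{proposition}\label{prop:jet}
Let $A\subset\R^d$ be bounded and definable. For every test $\T$ there are a number $M$ and bounded functions $V:A\to\R$ and $X:A\to\R^d$ such that $X(p)$ is $M$-Euler for $\T$ at every $p\in A$, and
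\begin{equation}\label{eq:jet}
V(y)\le V(p)+X(p)\cdot(y-p)+\Omega_M(y-p),\qquad p,y\in A .
\end{equation}
\end{proposition}

\begin{proof}
If $A$ is finite, take $V=0$, $X=0$ and $M$ large. Note also that the conclusion passes to subsets. In general, write $A$ as a union of $N$ sheets of dimension $j$ and a definable set of smaller dimension. We use induction on $j$ and, for fixed $j$, on $N$. The induction hypothesis is applied to all tests. The case $N=0$ is covered by smaller $j$.

\emph{Step 1: the envelope.} Write $A=S\cup A_0$, where $S$ is one of the sheets and $A_0$ is the union of the remaining pieces. Refine $\T$ so that $S$ is a union of strata, and let $B$ be given by Lemma~\ref{lem:sheet}. For $x\in S\setminus B$, the stratum of $\T$ through $x$ then has tangent space $T_xS$.

The compact set $A'=\overline{A_0}\cup B$ is a union of $N-1$ sheets and a definable set of dimension less than $j$. Let $\T_1$ refine $\T$ so that $A'$ is a union of strata. By induction we have $M$, $V$ and $X$ on $A'$, for the test $\T_1^+$ of Lemma~\ref{lem:transport}. For $p\in A'$ and $y\in\R^d$, let
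\[
\Phi_p(y)=V(p)+X(p)\cdot(y-p)+\Omega_{M+2}(y-p).
\]
By \eqref{eq:jet},
\begin{equation}\label{eq:gap}
\Phi_p(y)\ge V(y)+|y-p|^2,\qquad y\in A' .
\end{equation}
So the formula $V=\inf_{p\in A'}\Phi_p$ extends $V$ to a bounded function on $A'\cup S$. For base points $p\in A'$, the inequality \eqref{eq:jet} continues to hold with $M+2$ in place of $M$. Moreover, by \eqref{eq:omega} and Lemma~\ref{lem:transport}, for all $p\in A'$ and $y\in\R^d$,
\begin{equation}\label{eq:near}
\nabla\Phi_p(y)\text{ is within $C|y-p|$ of a $C$-Euler vector for $\T_1$ at }y .
\end{equation}
It remains to define $X(x)$ for $x\in S\setminus A'$. Fix such a point. Let $\bar p$ be a point of $A'$ nearest to $x$, and let $\delta=|x-\bar p|$. Thus $0<\delta\le\dist(x,B)$.

\emph{Step 2: only nearby points matter.} We claim that
\begin{equation}\label{eq:local}
p\in A'\text{ and }\Phi_p(x)\le\Phi_{\bar p}(x)\quad\text{imply}\quad|x-p|\le C\delta .
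\end{equation}
Let $R=|p-\bar p|$. We may assume $R\ge2\delta$. The stratum of $\T_1$ through $\bar p$ lies in $A'$, so $x-\bar p$ is orthogonal to it at $\bar p$. This has two consequences. The first is that $X(\bar p)\cdot(x-\bar p)=0$, which gives
\[
\Phi_{\bar p}(x)=V(\bar p)+\tfrac12\delta^2\bigl(\log(1/\delta)+M+2\bigr).
\]
The second, by \eqref{eq:near} at $y=\bar p$, is that $\nabla\Phi_p(\bar p)\cdot(x-\bar p)\ge-CR\delta$. On the segment from $\bar p$ to $x$, the distance to $p$ is between $R/2$ and $3R/2$. So $\nabla^2\Phi_p\succeq(\log(1/R)-C)I$ there. Taylor's formula at $\bar p$ and \eqref{eq:gap} give
\[
\Phi_p(x)\ge V(\bar p)+R^2-CR\delta+\tfrac12\delta^2\bigl(\log(1/R)-C\bigr).
\]
Comparing the last two displays,
\[
(R/\delta)^2\le C(R/\delta)+\tfrac12\log(R/\delta)+C .
\]
Hence $R/\delta$ is bounded, which proves \eqref{eq:local}.

\emph{Step 3: the vector at $x$.} Choose $p_n\in A'$ with $\Phi_{p_n}(x)\le\Phi_{\bar p}(x)$ and $\Phi_{p_n}(x)\to V(x)$. The gradients $\nabla\Phi_{p_n}(x)$ are bounded, uniformly in $n$ and $x$. Let $\xi$ be a subsequential limit. Applying \eqref{eq:bregman} to $\Phi_{p_n}$ and passing to the limit,
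\begin{equation}\label{eq:xi}
V(y)\le V(x)+\xi\cdot(y-x)+\Omega_{M+6}(y-x),\qquad y\in A'\cup S .
\end{equation}
By \eqref{eq:near}, \eqref{eq:local} and closedness, $|\xi-w|\le C\delta$ for some $w$ which is $C$-Euler for $\T$ at $x$. In particular $w\in T_xS$. Define $X(x)$ to be the orthogonal projection of $\xi$ onto $T_xS$. Then
\[
|X(x)-w|\le C\delta,\qquad|\xi-X(x)|\le C\delta .
\]
The first bound and Lemma~\ref{lem:sheet}(a) show that $X(x)$ is $C$-Euler for $\T$ at $x$. The second gives
\[
|(\xi-X(x))\cdot(y-x)|\le C|y-x|^2,\qquad y\in A'\cup S .
\]
For $y\in A'$ this holds because $|y-x|\ge\delta$. For $y\in S$ it follows from Lemma~\ref{lem:sheet}(b), because $\xi-X(x)$ is orthogonal to $T_xS$. We may therefore replace $\xi$ by $X(x)$ in \eqref{eq:xi}, at the cost of increasing $M$ by a constant. This proves the proposition for $A'\cup S$, which contains $A$.
\end{proof}

\subsection{Smoothing}
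The curvature of $\Omega_M$ is unbounded at the origin. To finish, we round it off at a scale slightly below $F^{1/\nu}$. By \eqref{eq:nu}, $F$ is nearly constant at that scale.

\begin{proof}[Proof of Theorem~\ref{thm:potential}]
We use the projection formula of \cite{BDLS07}: the domain of the definable Lipschitz function $f$ has a finite partition into definable $C^1$ manifolds, on each of which $f$ is $C^1$, such that
\begin{equation}\label{eq:chain}
\bar g\cdot v=df(v)\qquad\text{for $\bar g\in\partial f(x)$ and $v$ tangent to the manifold at $x$.}
\end{equation}
Let $\T$ be a test which refines this partition and contains $F$ and $|\cdot-z|^2$. Apply Proposition~\ref{prop:jet} to a ball containing $\X$ and to the test $\T^+$. Subtract a constant so that $V(z)=0$.

For $p,y\in\X$, define
\[
\Psi_p(y)=V(p)+X(p)\cdot(y-p)+\Omega_K\bigl((y-p,\,F(p)^\alpha)\bigr),\qquad W=\inf_{p\in\X}\Psi_p .
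\]
Here $\Omega_K$ is evaluated on vectors of $\R^{d+1}$, and $K\ge M+2$ is so large that $\Omega_K$ is an increasing function of the length on the bounded range which occurs. The $\Psi_p$ are uniformly bounded and uniformly Lipschitz, so $W$ is Lipschitz. By \eqref{eq:jet},
\begin{equation}\label{eq:gap2}
\Psi_p(y)\ge V(y)+|y-p|^2 .
\end{equation}
Thus $W\ge V$, and $W(z)=\Psi_z(z)=0$. Let $s=|y-z|>0$. The Euler condition for $|\cdot-z|^2$ gives $X(y)\cdot(y-z)\ge s^2(\log(1/s)-M/2)$. By \eqref{eq:jet} with base point $y$,
\[
W(y)\ge V(y)\ge X(y)\cdot(y-z)-\Omega_M(z-y)\ge s^2\bigl(\tfrac12\log(1/s)-M\bigr).
\]
This proves the first assertion.

Now let $0<F(x)\le\eps_0$, with $\eps_0$ small, and write $F=F(x)$. Consider any $p\in\X$ with $\Psi_p(x)\le\Psi_x(x)$. By \eqref{eq:gap2},
\[
|x-p|^2\le\Psi_x(x)-V(x)\le CF^{2\alpha}\Lambda .
\]
Since $\alpha>1/\nu$ and $F^{1/\nu}$ is Lipschitz, $F/2\le F(p)\le2F$ when $\eps_0$ is small. By \eqref{eq:omega}, it follows that
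\begin{equation}\label{eq:hess}
\nabla^2\Psi_p\preceq(\alpha\Lambda+C)I\qquad\text{everywhere.}
\end{equation}
Let $w$ be the vector at $x$ which Lemma~\ref{lem:transport} associates with $X(p)$. By \eqref{eq:omega} and \eqref{eq:transport}, both $\nabla\Psi_p(x)$ and $w$ are within $CF^\alpha\Lambda^{3/2}$ of $X(p)$. So for $\bar g\in\partial f(x)$,
\begin{align*}
\nabla\Psi_p(x)\cdot\bar g&\ge w\cdot\bar g-CF^{\alpha+1-1/\nu}\Lambda^{3/2}&&\text{by \eqref{eq:nu}}\\
&\ge dF(w)-CF&&\text{by \eqref{eq:chain} and }\alpha>1/\nu\\
&\ge(\Lambda-C)F&&\text{since $w$ is Euler for }\T .
\end{align*}
Take a sequence of such points $p_n$ with $\Psi_{p_n}(x)\to W(x)$, and let $Y$ be a subsequential limit of $\nabla\Psi_{p_n}(x)$. The last display gives \eqref{eq:W2}. The bound $W\le\Psi_{p_n}$ and \eqref{eq:hess} give \eqref{eq:W1}.
\end{proof}

\begin{remark}
For $\nu=1$, the only properties of $\partial f$ used here and in Theorem~\ref{thm:main} are boundedness and \eqref{eq:chain}. Both hold for the definable conservative fields of Bolte and Pauwels \cite{BP21}, which describe the output of backpropagation. So such a field may replace $\partial f$ in (A2) when $\theta<2$.
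\end{remark}

\section{Stochastic Gradient Descent for Subanalytic Functions}\label{sec:sgd}

\subsection{Basic inequality}
With the potential in hand, one step is estimated just as in the convex case.

\begin{lemma}\label{lem:basic}
Assume \eqref{S} and $\theta<2\nu$. Fix $\alpha$ with $1/\nu<\alpha<2/\theta$. Let $z\in Z$, and let $W$ be given by Theorem~\ref{thm:potential}. There are $c>0$ and $\eps_0\in(0,1/2)$ such that, whenever $0<F(x)\le\eps_0$, we have $G(x)>0$ and
\[
PW(x)\le W(x)-c\,h(x)F(x)\log(1/F(x)).
\]
\end{lemma}

\begin{proof}
For small $\eps_0$, \eqref{eq:W2} shows that $\E g\ne0$, so $G(x)>0$. Also, by (A1), a ball of fixed radius $r_0$ about $x$ lies in $\X$. The projection moves $x-hg$ only if $|hg|>r_0$, and then by at most $|hg|$. Hence
\[
|x^+-(x-hg)|\le|hg|^2/r_0,\qquad|x^+-x|\le|hg| .
\]
Since $|Y|\le C$, we obtain
\begin{align*}
PW(x)-W(x)&\le-h\,Y\cdot\E g+\tfrac12(\alpha\Lambda+C)\,\E|hg|^2&&\text{by \eqref{eq:W1}}\\
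&\le-hF(\Lambda-C)+\tfrac12(\alpha\Lambda+C)\,\theta hF&&\text{by \eqref{eq:W2} and \eqref{eq:polyak}}\\
&\le-hF\bigl((1-\alpha\theta/2)\Lambda-C\bigr).
\end{align*}
As $\alpha\theta<2$, the lemma follows once $\eps_0$ is small enough.
\end{proof}

\subsection{Polyak SGD Rate}
Let $\phi(t)=t^2\log(e+1/t)$, with $\phi(0)=0$.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)}, \textup{(A2)} and \eqref{S}. Suppose that $0<\theta<2$, or that $0<\theta<4$ and $\nabla f$ is Lipschitz near $\X$. Let $x_k$ be given by \eqref{SGD} and \eqref{SPLR}.
\begin{itemize}
\item[(a)] If the noise satisfies \eqref{N}, then for every $x_0\in\X$ the sequence $x_k$ converges almost surely to a global minimizer. Moreover there is a constant $C$, independent of $x_0$, such that
\begin{equation}\label{eq:sum}
\E\sum_{k=0}^\infty\phi\bigl(f(x_k)-f^*\bigr)\le C,
\end{equation}
and the rate \eqref{eq:rate} holds.
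\item[(b)] Without \eqref{N}, for every $\eta>0$ there is $\eps>0$ with the following property. If $f(x_0)-f^*\le\eps$, then with probability at least $1-\eta$ the sequence converges to a global minimizer and $\sum_k\phi(f(x_k)-f^*)<\infty$.
\end{itemize}
\end{theorem}

The proof uses one more lemma, which says that an iterate with small loss is unlikely ever to move far.

\begin{lemma}\label{lem:stable}
Assume \eqref{S} and $\theta<2\nu$. For all $r,\eta>0$ there is $\eps>0$ such that $F(x_0)\le\eps$ implies
\[
\Prob\bigl(|x_k-x_0|\le r\text{ for all }k\bigr)\ge1-\eta .
\]
\end{lemma}

\begin{proof}
Fix $z\in Z$ and the corresponding $W$ of Lemma~\ref{lem:basic}. Choose $s>0$ with $W(y)\ge|y-z|^2$ for $|y-z|\le2s$. For large $K$, the continuous function
\[
\widetilde W(y)=W(y)+K\max(|y-z|-s,0)^2
\]
vanishes at $z$ and is positive on $\X\setminus\{z\}$. If $|x-z|\le s$, the added term is zero at $x$ and at most $K|hg|^2$ at $x^+$. By Lemma~\ref{lem:basic} and \eqref{eq:polyak}, for $x\notin Z$ near $z$,
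\[
P\widetilde W(x)\le\widetilde W(x)-hF\bigl(c\log(1/F)-K\theta\bigr).
\]
On $Z$ we have $P\widetilde W=\widetilde W$. Hence $P\widetilde W\le\widetilde W$ on some open ball $B_z\subset\X$ about $z$, of radius at most $r/2$.

For $x_0\in B_z$, the process $\widetilde W(x_k)$, stopped on leaving $B_z$, is a nonnegative supermartingale. So the probability of leaving is at most $\widetilde W(x_0)/\min_{\X\setminus B_z}\widetilde W$. This is at most $\eta$ for $x_0$ in an open neighborhood $O_z\subset B_z$ of $z$. By compactness, the union of the sets $O_z$ over $z\in Z$ contains $\{x\in\X:F(x)\le\eps\}$ for some $\eps>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $x_k$ converges, almost surely on the event $\{F(x_k)\to0\}$. Given $r$ and $\eta$, apply Lemma~\ref{lem:stable} at the first time that $F(x_k)\le\eps$. By the strong Markov property,
\[
\Prob\Bigl(F(x_k)\to0\text{ and }\limsup_{j,k\to\infty}|x_j-x_k|>2r\Bigr)\le\eta .
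\]
Let $\eta\to0$ and then $r\to0$. The sequence is almost surely Cauchy on that event, and its limit lies in $Z$.

Now fix one $z\in Z$, with $W$ and $\eps_0$ from Lemma~\ref{lem:basic}. Since $hF\ge\theta F^2/\bar G^2$ where $F\le\eps_0$, and $W$ and $F$ are bounded,
\begin{equation}\label{eq:drift}
c\,\phi(F)\le W-PW+C\,\mathbf 1_{\{F>\eps_0\}}\qquad\text{on }\X .
\end{equation}
By Lemma~\ref{lem:stable} with $r=\eps_0/(2L)$, for every $\eta$ there is $\eps\in(0,\eps_0/2]$ such that
\begin{equation}\label{eq:trap}
F(x_0)\le\eps\quad\text{implies}\quad\Prob\bigl(F(x_k)\le\eps_0\text{ for all }k\bigr)\ge1-\eta .
\end{equation}

For (b), sum \eqref{eq:drift} over the times before the first one at which $F(x_k)>\eps_0$. The sum of $\phi(F(x_k))$ over these times has finite expectation. So almost surely on the event in \eqref{eq:trap}, the whole series converges, and $F(x_k)\to0$.

For (a), take $\eta=1/2$ in \eqref{eq:trap}, and let $m$ be given by Lemma~\ref{lem:reach} for the resulting $\eps$. Let $N$ be the number of indices $k$ with $F(x_k)>\eps_0$. From every initial point, $\Prob(N\le m)\ge\rho^m/2$. Applying this at the time of visit number $jm+1$ to $\{F>\eps_0\}$ gives
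\[
\Prob\bigl(N>(j+1)m\bigr)\le(1-\rho^m/2)\,\Prob(N>jm),\qquad j\ge0 .
\]
Hence $\E N\le2m\rho^{-m}$. Summing \eqref{eq:drift} along the iterates,
\[
c\,\E\sum_{k=0}^\infty\phi(F(x_k))\le2\max_\X|W|+C\,\E N,
\]
which is \eqref{eq:sum}. In particular $F(x_k)\to0$ almost surely, so $x_k$ converges to a point of $Z$.

Finally, $\phi(t)/t$ is increasing, so $t\le\delta+\phi(t)/(\delta\log(e+1/\delta))$ for all $t\ge0$ and $\delta>0$. Take $t=F(x_j)$ and $\delta=(k\log k)^{-1/2}$, and average over $j<k$. With \eqref{eq:sum}, this gives \eqref{eq:rate}.
\end{proof}

\subsection{Sharpness}
The limits $2$ and $4$ on $\theta$, and the power $2$ in \eqref{eq:sum}, are forced by convex examples. We make no claim at the endpoints $\theta=2\nu$.

\begin{proposition}\label{prop:sharp}
Let $f(x)=|x|^n$ on the unit ball of $\R^d$, where $n\ge1$ is an integer. Let the noise $g-\E g$ be uniform on the ball of radius $K$, and let $x_0\ne0$. For large $K$, condition \eqref{N} holds, and:
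\begin{itemize}
\item[(a)] if $2n/\theta+2/d<1$, then $\Prob(x_k\to0)=0$;
\item[(b)] if $n\ge2$ and $\theta<4$, then $\E\sum_kF(x_k)^{2-2/n}=\infty$.
\end{itemize}
\end{proposition}

Taking $n=1$ or $n=2$ and $d$ large in (a) shows that Theorem~\ref{thm:main} fails for every $\theta>2\nu$. Taking $n$ large in (b) shows that no fixed power below $2$ can replace $\phi$ in \eqref{eq:sum}.

\begin{proof}
Condition \eqref{N} follows from Remark~\ref{rem:N}. Let $v=-hg$. For large $K$ we have $|v|\le C|x|/K\le|x|/2$, with $C$ independent of $K$. So $x_k\ne0$ for all $k$, the sequence $\log|x_k|^2$ has bounded increments, and the projection is inactive when $|x|\le1/2$. By Taylor's formula,
\[
\log\frac{|x+v|^2}{|x|^2}=\frac{2x\cdot v+|v|^2}{|x|^2}-\frac{2(x\cdot v)^2}{|x|^4}+\bO\Bigl(\frac{|v|^3}{|x|^3}\Bigr).
\]
Here $\E[x\cdot v]=-nhF=-(n/\theta)\E|v|^2$, and $\E(x\cdot v)^2=(1/d+\bO(K^{-2}))|x|^2\,\E|v|^2$. Therefore
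\begin{equation}\label{eq:log}
\E\log\frac{|x+v|^2}{|x|^2}=\Bigl(1-\frac{2n}\theta-\frac2d+\bO(1/K)\Bigr)\frac{\E|v|^2}{|x|^2}.
\end{equation}

In case (a) this is positive for large $K$. On the event $x_k\to0$, the martingale part of $\log|x_k|^2$ would then tend to $-\infty$. For a martingale with bounded increments, that has probability zero.

In case (b), fix $K$. The expected increment of $\log|x|^2$ is at least $-CF^{2-2/n}$. This follows from \eqref{eq:log} for $|x|\le1/2$, and from boundedness of the increments otherwise. By Theorem~\ref{thm:main} and Fatou's lemma, $\E\log|x_k|^2\to-\infty$. So the series diverges.
\end{proof}

\subsection{Comparison of Polyak and Scheduled SGD}
For strongly convex functions, the bounds of \cite{OP19} for Polyak and scheduled SGD differ only in their constants. One spurious minimum changes the comparison completely. The following is a version of a known effect from annealing and stochastic approximation \cite{Haj88,Ben99}, and we include the short proof.

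\begin{proposition}\label{prop:schedule}
Let $f$ be as in Theorem~\ref{thm:qg}, with $Z$ finite. Suppose $f$ has a local minimizer $y$ in the interior of $\X$, with $F(y)>0$ and $\nabla^2f(y)$ positive definite. Let $g=\nabla f(x)+e$, with $e\sim N(0,\sigma^2I)$ and $\sigma>0$. Then for every deterministic sequence $h_k>0$, every $x_0$ and every $p>0$, the iterates of \eqref{SGD} satisfy
\[
\sum_k\bigl(\E F(x_k)\bigr)^p=\infty .
\]
\end{proposition}

\begin{proof}
Suppose the sum is finite. For $t<\dist(Z,\partial\X)$, the bound on the Gaussian density gives $\Prob(\dist(x_{k+1},Z)\le t)\le C(t/h_k)^d$. Taking $t=c\min(h_k,1)$ shows that $\E F(x_{k+1})\ge c\min(h_k,1)^2$. Hence $\sum_kh_k^{m+1}<\infty$ for some integer $m\ge1$.

Choose $r,\lambda>0$ so that the ball $|x-y|\le r$ lies in $\X$, and on it $F\ge F(y)$ and $\nabla f(x)\cdot(x-y)\ge\lambda|x-y|^2$. For $x$ in this ball and small $h$, the vector $b=x-y-h\nabla f(x)$ satisfies $|b|^2\le(1-\lambda h)|x-y|^2$. Thus
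\begin{align*}
\E|b-he|^{2m}&\le|b|^{2m}+C\bigl(h^2|b|^{2m-2}+h^{2m}\bigr)&&\text{by Taylor's formula}\\
&\le(1+\lambda h)|b|^{2m}+Ch^{m+1}&&\text{by Young's inequality}\\
&\le|x-y|^{2m}+Ch^{m+1}.
\end{align*}
The projection does not increase the distance to $y$. So, from a large time $k_0$ on, $|x_k-y|^{2m}+C\sum_{j\ge k}h_j^{m+1}$ is a nonnegative supermartingale until $x_k$ leaves the ball. The event $|x_{k_0}-y|\le r/2$ has positive probability. Given this event, the iterates leave the ball with probability at most $4^{-m}+Cr^{-2m}\sum_{j\ge k_0}h_j^{m+1}$, which is less than $1$ for large $k_0$. Hence $\liminf_k\E F(x_k)>0$, a contradiction.
\end{proof}

On such a problem, no schedule achieves $\E F(x_k)=\bO(k^{-\gamma})$ for any $\gamma>0$, while Polyak's learning rate achieves $\bO(1/k)$ by Theorem~\ref{thm:qg}. This comparison concerns the last iterate of a single infinite schedule. It does not cover schedules tuned to a fixed horizon, or methods which use the loss to select among their iterates.

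\end{document}
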